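\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\size}{size}

\title{\bf How Many Riccati Equations Does Linear Quadratic Control of a Delayed Backward Stochastic Differential Equation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
Under an algebraic identity on the coefficients, Meng and Shi treat linear quadratic control of an $n$-dimensional delayed backward equation with two $n\times n$ Riccati equations. We determine how large an explicit solution must be without that identity. We assume that the horizon is $k$ times a sufficiently small delay, the history is zero, the terminal value is a constant plus a Wiener integral, and the data are deterministic and piecewise analytic. In the worst case, $(\frac23+o(1))n^2k^2$ scalar differential--difference equations with rational right-hand sides are necessary and sufficient to produce the coefficients of a linear optimal controller with point delays. The number of state variables that a Lipschitz optimal controller must integrate simultaneously is exactly $2nk$ in the worst case. For a class of scalar problems with constant coefficients, this second number stays bounded in $k$ if and only if the Meng--Shi identity holds.

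\vspace{2mm}
\noindent{\bf Keywords:}\quad Delayed backward stochastic differential equation; linear quadratic control; delayed Riccati equation; minimal realization; lower bound

\section{Introduction}

Lim and Zhou \cite{LZ} solved the linear quadratic (LQ) control problem for a backward stochastic differential equation (BSDE) by means of matrix Riccati equations. For BSDEs with delayed generators, studied by Delong and Imkeller \cite{DI}, the optimality system contains both delayed and time-advanced terms (Chen and Huang \cite{CH}). Meng and Shi \cite{MS} approached the delayed LQ problem with two $n\times n$ Riccati equations, one of which has a pointwise delay. Their main theorems require the identity
\begin{equation}\label{MSid}
\bar A(t+\delta)+\bar B(t+\delta)\mathcal R_i^{-1}(t)B(t)^\top P_i(t)+\bar C(t+\delta)\mathcal N^{-1}(t)C(t)^\top P_i(t)=0,\qquad i=1,2,\dots
\end{equation}
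This is (3.5) in \cite{MS}. Here $P_i$ solves a delayed Riccati equation with $P_i(T)=2iI$, and $\mathcal R_i,\mathcal N$ are positive definite weights. One would like to remove \eqref{MSid}, perhaps at the price of a few more equations of the same kind. We show that the price grows without bound as the delay decreases, and we compute it.

The closest earlier work concerns forward systems. Delayed LQ problems lead in general to Riccati partial differential equations \cite{EAB}. Larssen and Risebro \cite{LR}, Bauer and Rieder \cite{BR}, and Federico and Tankov \cite{FT} give conditions for finite-dimensional Markovian reductions of a prescribed form. Systems with a single delayed input admit solutions in terms of matrix equations \cite{CPP,ZX}. We know of no earlier result giving the necessary size of a solution when both the controller and its Riccati equations may use point delays.

Let $T=k\delta$. We work with small $\delta$, zero history and a terminal value $\xi_0+\int_0^Th\,dW$ with $h$ deterministic. There are three contributions.
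\begin{itemize}
\item For piecewise analytic data, the worst-case number of scalar rational differential--difference equations needed for a linear controller with point delays is $\frac23n^2k^2+O(n^2k)$. The upper bound is constructive and does not use \eqref{MSid}. See Theorems \ref{upper} and \ref{lower}.
\item The worst-case order of the optimal control is exactly $2nk$, even if nonlinear Lipschitz controllers with arbitrary point delays are allowed. See the same theorems.
\item In the scalar class with constant coefficients of Theorem \ref{scalar}, where $Z$ enters neither the generator nor the cost, the order is at most $2$ under \eqref{MSid} and at least $(k-3)/2$ otherwise. For one problem in this class we find the exact number of equations, which is asymptotic to $32k/\pi^4$.
\end{itemize}

Several tools are classical. Stacking the intervals of length $\delta$ is the method of steps, used in control by Guinn \cite{Gu}. Bounding a state dimension by the rank of a kernel belongs to realization theory \cite{Ka,LP}. That generic linear differential equations have large Galois groups is a familiar principle \cite{Go,PS}; we prove the version we need. The main new step is to show that the coefficients of any linear optimal controller determine the fundamental matrices of all $k$ stacked Hamiltonian systems, once the largest one is given.

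Section 2 formulates the problem and the two measures of complexity. Section 3 states the results. Section 4 constructs the optimal control, and Section 5 contains the proofs of the main theorems.

\section{Preliminaries}

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\{\mathcal F_t\}$, and write $\E_t=\E[\,\cdot\,|\mathcal F_t]$. For functions on an interval $[r,T]$, extended by zero outside it, put
\[
(\mathcal Ay)(t)=A(t)y(t)+\bar A(t)y(t-\delta),\qquad
(\mathcal A^*x)(t)=A(t)^\top x(t)+\bar A(t+\delta)^\top x(t+\delta).
\]
These operators are adjoint in $L^2(r,T)$. Define $\mathcal B,\mathcal C$ and their adjoints from $B,\bar B$ and $C,\bar C$ in the same way. The state $(Y,Z)$ takes values in $\R^n\times\R^n$ and satisfies
\begin{equation}\label{state}
-dY=(\mathcal AY+\mathcal BZ+\mathcal Cu)\,dt-Z\,dW\quad\text{on }[0,T],\qquad Y(T)=\xi,
\end{equation}
with $(Y,Z,u)=0$ before time $0$.

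\medskip\noindent{\bf Problem (D-BSLQ).} Among square-integrable predictable $\R^d$-valued controls $u$, minimize
\[
J(u)=\E\Big\{\langle GY(0),Y(0)\rangle+\int_0^T\big[\langle QY,Y\rangle+\langle RZ,Z\rangle+\langle Nu,u\rangle\big]dt\Big\}.
\]

The delayed weights $\bar Q,\bar R,\bar N$ of \cite{MS} are absorbed in $Q,R,N$ by a time shift. We assume throughout:

\smallskip\noindent{\bf (A1)} The coefficients are deterministic Borel functions, $G,Q,R\ge0$ and $N>0$. They and $N^{-1}$ are bounded by a constant $L$.

\smallskip\noindent{\bf (A2)} $\xi=\xi_0+\int_0^Th\,dW$, where $\xi_0\in\R^n$ and $h$ is deterministic and bounded.

\smallskip\noindent{\bf (A3)} $T=k\delta$ for an integer $k\ge2$, and $\delta\le\delta_0(n,d,L,T)$.

\smallskip
The constant $\delta_0>0$ will be decreased finitely many times. For small $\delta$, equation \eqref{state} has a unique square-integrable adapted solution for every control \cite[Theorem 2.1]{MS}. This is the only result of \cite{MS} that we use.

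\begin{definition}\label{deford}
The \emph{order} $\ord(u)$ of a process $u$ is the least $m$ for which $[0,T]$ has a finite partition such that, on each of its intervals $[\alpha,\alpha']$,
\[
u(t)=g(t,S(t)),\qquad dS=f(t,S)\,dt+\sigma(t,S)\,dW,\qquad S(\alpha)\in L^2_{\mathcal F_\alpha}(\R^m).
\]
Here $f,\sigma,g$ are $\mathcal F_\alpha$-measurable random functions, uniformly Lipschitz in $S$ and square-integrable at $S=0$.
\end{definition}

Thus the whole past before $\alpha$ may be used free of charge. In particular, a Lipschitz output of an $m$-dimensional Lipschitz equation with finitely many point delays has order at most $m$: take intervals shorter than the least delay.

The \emph{pieces} of a function $f$ on $[0,T]$ are $f_b(\theta)=f(b\delta+\theta)$, where $0<\theta<\delta$ and $0\le b<k$. We call $f$ \emph{piecewise analytic} if its pieces are real analytic. Suppose that the coefficients and $h$ are piecewise analytic. Let $\K$ be the field generated over $\R$ by $\theta$, the entries of their pieces, and all derivatives of these entries.

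\begin{definition}\label{defsize}
A \emph{rational system of size $m$} is a piecewise analytic $p:[0,T]\to\R^m$ such that the field $\F=\K(p_0,\dots,p_{k-1})$ is closed under differentiation. It \emph{solves} Problem (D-BSLQ) if the optimal control is given by
\begin{equation}\label{controller}
\begin{aligned}
dS(t)&=\sum_iF_i(t)S(t-\tau_i)\,dt+\Big[\sigma(t)+\sum_i\tilde F_i(t)S(t-\tau_i)\Big]dW(t),\qquad S(t)=0\ \ (t\le0),\\
u^*(t)&=\bar u(t)+\sum_ig_i(t)S(t-\tau_i),
\end{aligned}
\end{equation}
with bounded coefficients whose pieces have entries in $\F$. The finite dimension of $S$ and the finitely many delays $0=\tau_0<\tau_1<\cdots$ are arbitrary. The least such $m$ is $\size(u^*)$.
\end{definition}

\begin{remark}
Closedness means that, on each interval $(b\delta,(b+1)\delta)$, the derivative $\dot p(t)$ is a rational function of $t$, of the values $p(t+i\delta)$, and of the shifted data and their derivatives. Delays, advances, boundary conditions and real constants are all unrestricted. The Riccati equations (3.1)--(3.2) of \cite{MS} have this form with $m=n(n+1)$. Since $\F$ has $mk$ generators over $\K$,
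\begin{equation}\label{trdeg}
\operatorname{trdeg}_\K\F\le mk.
\end{equation}
\end{remark}

\begin{lemma}\label{rank}
Let $u(t)=\int_0^tU(t)w(r)\,dW(r)$ for $0<t<\delta$, where the matrix $U$ and the vector $w$ are deterministic, bounded and analytic. Let $\mathcal V$ be the span of the values of $w$, and let $\mathcal K=\{v:U(\cdot)v\equiv0\}$. Then $\ord(u)\ge\dim\mathcal V-\dim\mathcal K$.
\end{lemma}

\begin{proof}
Take a representation of dimension $m$, and let $[0,2\varepsilon]\subset[0,\delta)$ lie in its first interval. There $f,\sigma,g$ are deterministic. Let $S^s$ be the solution starting from $s\in\R^m$ at time $\varepsilon$. The map
\[
\Phi:\R^m\to L^2(\varepsilon,2\varepsilon),\qquad \Phi(s)(t)=\E\,g(t,S^s(t)),
\]
is Lipschitz. By the Markov property,
\[
\Phi(S(\varepsilon))=\E_\varepsilon u(\cdot)=U(\cdot)\int_0^\varepsilon w\,dW .
\]
By analyticity, the right side is a Gaussian vector with a density on the space $U(\cdot)\mathcal V$, whose dimension is at least $\dim\mathcal V-\dim\mathcal K$. The left side lies in $\Phi(\R^m)$, whose Hausdorff dimension is at most $m$.
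\end{proof}

\section{Order and Size of the Optimal Control}

Put
\[
M_k=\sum_{j=1}^knj(2nj+1)=\sum_{j=1}^k\dim\mathrm{Sp}(2nj,\R).
\]
Both $M_k/k$ and $M_{k-1}/k$ equal $\frac23n^2k^2+O(n^2k)$.

\begin{theorem}\label{upper}
Under {\rm(A1)--(A3)}, Problem {\rm(D-BSLQ)} has a unique optimal control, and $\ord(u^*)\le2nk$. If the coefficients and $h$ are piecewise analytic, then
\[
\size(u^*)\le\lceil M_k/k\rceil+2n.
\]
\end{theorem}

\begin{theorem}\label{lower}
Fix $n=d$ and $T$, and let $k$ be sufficiently large. Consider the data
\begin{equation}\label{example}
\begin{gathered}
A=\bar A=B=\bar B=0,\qquad C=\bar C=Q=N=G=I,\qquad R(t)=tI,\\
\xi_0=0,\qquad h(t)=(1,t^2,\dots,t^{2n-2})^\top.
\end{gathered}
\end{equation}
\begin{description}
\item[(i)] For these data, $\ord(u^*)=2nk$.
\item[(ii)] There are piecewise analytic perturbations of $A,\bar A,Q$, arbitrarily small in the uniform norm, for which $\ord(u^*)=2nk$ and $\size(u^*)\ge M_{k-1}/k$.
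\end{description}
\end{theorem}

Next consider the scalar problem
\begin{equation}\label{scalarproblem}
\begin{gathered}
-dY=\big[aY(t)+\bar aY(t-\delta)+cu(t)+\bar cu(t-\delta)\big]dt-Z\,dW,\qquad Y(T)=W(T),\\
J(u)=\E\Big\{GY(0)^2+\int_0^T(qY^2+u^2)\,dt\Big\},
\end{gathered}
\end{equation}
with constant coefficients, $q>0$ and $(c,\bar c)\ne(0,0)$. The convention of \cite{MS} that the delayed coefficients vanish on $[0,\delta]$ has no effect here, because the history is zero. Identity \eqref{MSid} reads $\bar a+\frac12c\bar cP_i(t)=0$ for $0<t<T-\delta$. The $P_i$ now solve one ordinary differential equation with different terminal values, so they are distinct. Hence \eqref{MSid} is equivalent to $\bar a=c\bar c=0$.

\begin{theorem}\label{scalar}
For problem \eqref{scalarproblem} under {\rm(A3)}, the following hold.
\begin{description}
\item[(i)] If \eqref{MSid} holds, then $\ord(u^*)\le2$ and $\size(u^*)\le1$.
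\item[(ii)] If \eqref{MSid} fails, then $\ord(u^*)\ge(k-3)/2$. If moreover $\bar a=0$, then $\ord(u^*)\ge2k-1$.
\item[(iii)] If $a=\bar a=0$ and $c=\bar c=q=1$, then
\[
\size(u^*)=\lceil\chi_k/k\rceil=\frac{32}{\pi^4}\,k+O(\log^2k).
\]
Here $\chi_k$ is the number of even primitive Dirichlet characters of odd conductor at most $2k+1$, including the trivial character.
\end{description}
\end{theorem}

\begin{remark}
The bounds concern controllers that run forward in time. The formulas of \cite{MS} also involve stochastic equations containing conditional expectations of their own future values. If such equations may be left unresolved, there is nothing to count, since the optimality system \eqref{Ham} below already has that form and uses no Riccati equation. The theorems measure the cost of resolving them.
\end{remark}

\section{Construction of the Optimal Control}

Let $\Pi:[0,T]\to\R^{n\times n}$ be bounded, Borel and positive semidefinite. For $r\in[0,T)$, $R_0\ge0$, $\zeta,\eta\in\R^n$ and $f\in L^2(r,T)$, consider the deterministic problem on $[r,T]$
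\begin{equation}\label{det}
\left\{\begin{aligned}
&\dot x=\mathcal A^*x-Qy,\qquad -\dot y=\mathcal Ay+\mathcal Bz+\mathcal Cu+f,\\
&z=\Pi\mathcal B^*x,\qquad u=N^{-1}\mathcal C^*x,\\
&x(r)+R_0y(r)=\zeta,\qquad y(T)=\eta.
\end{aligned}\right.
\end{equation}
All four functions are extended by zero outside $[r,T]$. Unless stated otherwise, $R_0=R(r)$ and $f=0$.

\begin{lemma}\label{bvp}
Problem \eqref{det} has a unique solution. Its supremum norm is at most a constant times $|\zeta|+|\eta|+\|f\|_{L^2}$, uniformly in $r$ and in $|R_0|\le L$. For $R_0=R(r)$ and $f=0$, write
\[
y(r)=\mathcal T\Pi(r)\,\zeta+\Gamma(r)\,\eta.
\]
Then $\mathcal T\Pi(r)$ is positive semidefinite and nondecreasing in $\Pi$, and
\begin{equation}\label{Tbound}
|\mathcal T\Pi(r)|\le L_1\Big(1+\int_r^T|\Pi(t)|\,dt\Big)
\end{equation}
with $L_1$ depending only on $L$ and $T$.
\end{lemma}

\begin{proof}
Let $4L\delta\le1$. The integral forms of
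\[
-\dot y=\mathcal Ay+f,\quad y(T)=\eta,\qquad\text{and}\qquad \dot x=\mathcal A^*x+g,\quad x(r)=\zeta
\]
are contractions, with constant $(1+e)/4$, for the norms $\sup e^{4Lt}|y(t)|$ and $\sup e^{-4Lt}|x(t)|$ respectively. Their solutions therefore have uniform supremum bounds in terms of the data.

For $\eta=0$ let $\mathcal Lf=(y,y(r))\in L^2\times\R^n$. Integration by parts gives $\mathcal L^*(g,\zeta)=x$. Put
\[
\mathcal Q=\operatorname{diag}(Q,R_0)\ge0,\qquad
\mathcal M=\mathcal L(\mathcal CN^{-1}\mathcal C^*+\mathcal B\Pi\mathcal B^*)\mathcal L^*\ge0 .
\]
For $\hat y=(y,y(r))$, problem \eqref{det} is equivalent to
\[
x=\mathcal L^*\big((0,\zeta)-\mathcal Q\hat y\big),\qquad (I+\mathcal M\mathcal Q)\hat y=\hat y^0+\mathcal M(0,\zeta),
\]
where $\hat y^0$ comes from the backward equation with data $(f,\eta)$. The operator $I+\mathcal M\mathcal Q$ has the inverse
\[
I-\mathcal M\mathcal Q^{1/2}(I+\mathcal Q^{1/2}\mathcal M\mathcal Q^{1/2})^{-1}\mathcal Q^{1/2},
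\]
of norm at most $1+\|\mathcal M\|\|\mathcal Q\|$. This proves solvability and the bound.

The matrix $\mathcal T\Pi(r)$ is the compression to $\R^n$ of
\[
(I+\mathcal M\mathcal Q)^{-1}\mathcal M=\lim_{\varepsilon\downarrow0}\big((\mathcal M+\varepsilon I)^{-1}+\mathcal Q\big)^{-1}.
\]
This operator lies between $0$ and $\mathcal M$ and is nondecreasing in $\mathcal M$. Finally, the supremum bound for $\mathcal L^*(0,\zeta)$ gives $\langle\mathcal M(0,\zeta),(0,\zeta)\rangle\le L_1(1+\int_r^T|\Pi|)|\zeta|^2$.
\end{proof}

We now write the solution of \eqref{det} in finite-dimensional terms. Fix $1\le j\le k$ and $b=k-j$. Let $E_j=(\R^{2n})^j$, whose elements are lists of pairs $(x_i,y_i)$, $0\le i<j$. Let $\mathsf P:E_j\to E_{j-1}$ delete the last pair, and let $\iota:E_{j-1}\to E_j$ insert a zero first pair.

Let $\mathbf A(\theta)$ be block lower bidiagonal, with diagonal $A_b,\dots,A_{k-1}$ and subdiagonal $\bar A_{b+1},\dots,\bar A_{k-1}$. Define $\mathbf B,\mathbf C$ likewise, and let $\mathbf Q,\mathbf N,\mathbf\Pi$ be the corresponding block diagonal matrices. On $E_j$ put
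\begin{equation}\label{H}
H_j(x,y)=\big(\mathbf A^\top x-\mathbf Qy,\ -\mathbf Ay-(\mathbf C\mathbf N^{-1}\mathbf C^\top+\mathbf B\mathbf\Pi\mathbf B^\top)x\big).
\end{equation}
This matrix is Hamiltonian, so the solution of $\Psi_j'=H_j\Psi_j$, $\Psi_j(0)=I$, is symplectic. Set
\[
\hat\Psi_j(\theta)=\Psi_j(\theta)\Psi_j(\delta)^{-1},\qquad D_j(\theta)=\hat\Psi_j(\theta)-\iota\Psi_{j-1}(\theta)\mathsf P,
\]
where the last term is absent for $j=1$.

Let $r=b\delta+\rho$ with $0<\rho<\delta$. To $w\in E_j$ associate the function on $[r,T]$ given by
\begin{equation}\label{stack}
\big((x,y)((b+i)\delta+\theta)\big)_{0\le i<j}=
\begin{cases}\hat\Psi_j(\theta)w,&\rho\le\theta\le\delta,\\ \iota\Psi_{j-1}(\theta)\mathsf Pw,&0\le\theta<\rho.\end{cases}
\end{equation}
For $\theta>\rho$ all $j$ of the listed times lie in $[r,T]$, and for $\theta<\rho$ only the last $j-1$ do. Hence \eqref{stack} describes exactly the functions that satisfy the differential equations in \eqref{det}, apart from possible jumps at $r+\delta,r+2\delta,\dots$. The vector $w$ lists the values at $(b+1)\delta,\dots,T$. The vector $D_j(\rho)w$ lists the value at $r$, followed by the jumps.

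Thus \eqref{det} is a square linear system for $w$: the jumps vanish and the two boundary conditions hold. By Lemma \ref{bvp} it is nonsingular. Write its solution as
\begin{equation}\label{w}
w=\mathsf W_j(\rho)(\zeta,\eta).
\end{equation}
The matrix $\mathsf W_j$ is bounded. By Cramer's rule, $\mathsf W_j(\rho)$, $\mathcal T\Pi(r)$ and $\Gamma(r)$ are rational functions of $\Psi_j(\rho)$, $\Psi_{j-1}(\rho)$ and $R(r)$, with real constant coefficients and nonvanishing denominators. In particular they are Borel in $r$.

\begin{proposition}\label{fixed}
There is a Borel function $\Pi\ge0$ with $\mathcal T\Pi=\Pi$ and $|\Pi(r)|\le L_1e^{L_1(T-r)}$.
\end{proposition}

\begin{proof}
The iterates $\mathcal T^l0$ increase, and by induction \eqref{Tbound} gives them the stated bound. Let $\Pi$ be their limit. For each $r$ the corresponding operators $\mathcal M$ converge strongly. The inverses of $I+\mathcal M\mathcal Q$ are uniformly bounded, so they also converge strongly. Hence $\mathcal T\Pi=\Pi$.
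\end{proof}

Fix this $\Pi$ and the associated $\Gamma$. Let $(\bar x,\bar y,\bar z,\bar u)$ solve \eqref{det} with
\[
r=0,\qquad R_0=G,\qquad\zeta=0,\qquad\eta=\xi_0,\qquad f=\mathcal B(\Gamma h).
\]
For an adapted process $\zeta(\cdot)$, let $(x,y,z,u)(\cdot,r)$ solve \eqref{det} with boundary data $(\zeta(r),h(r))$. Determine $\zeta$ by
\begin{equation}\label{zeta}
\zeta(t)=(\mathcal B^*\bar x)(t)+\int_0^t(\mathcal B^*x)(t,r)\,dW(r).
\end{equation}
This is a linear stochastic Volterra equation with bounded kernel. Picard iteration gives a unique adapted solution with $\sup_t\E|\zeta(t)|^2<\infty$.

\begin{proposition}\label{optimal}
The unique optimal control is
\begin{equation}\label{ustar}
u^*(t)=\bar u(t)+\int_0^tu(t,r)\,dW(r).
\end{equation}
\end{proposition}

\begin{proof}
Define $X$ and $Y$ from $(\bar x,x)$ and $(\bar y,y)$ as in \eqref{ustar}, and put
\[
Z(t)=\Gamma(t)h(t)+\bar z(t)+\int_0^tz(t,r)\,dW(r).
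\]
By \eqref{zeta}, $\zeta(t)=\E_t(\mathcal B^*X)(t)$ and $Z=\Pi\zeta+\Gamma h$. Since $\mathcal T\Pi=\Pi$, we have $y(t,t)=Z(t)$, and so $x(t,t)=\zeta(t)-R(t)Z(t)$. The stochastic Fubini theorem now shows that $(Y,Z)$ solves \eqref{state} with control $u^*$, and that
\begin{equation}\label{Ham}
\begin{gathered}
dX=(\E_t\mathcal A^*X-QY)\,dt+(\E_t\mathcal B^*X-RZ)\,dW,\\
X(0)=-GY(0),\qquad Nu^*=\E_t\mathcal C^*X.
\end{gathered}
\end{equation}
Let $(\tilde Y,\tilde Z,\tilde u)$ be the difference between another admissible triple and $(Y,Z,u^*)$. It\^o's formula for $\langle X,\tilde Y\rangle$, with $\tilde Y(T)=0$, gives
\[
\E\Big\{\langle GY(0),\tilde Y(0)\rangle+\int_0^T\big[\langle QY,\tilde Y\rangle+\langle RZ,\tilde Z\rangle+\langle Nu^*,\tilde u\rangle\big]dt\Big\}=0.
\]
Therefore $J(u^*+\tilde u)-J(u^*)\ge\E\int_0^T\langle N\tilde u,\tilde u\rangle\,dt$.
\end{proof}

\section{Proofs of Theorems \ref{upper}, \ref{lower} and \ref{scalar}}

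\begin{proof}[Proof of Theorem \ref{upper}]
For $0\le b<k$ define the $E_{k-b}$-valued process $S^b$ by $S^b(0)=0$ and
\[
dS^b(t)=\mathbf 1_{(b\delta,(b+1)\delta)}(t)\,\mathsf W_{k-b}(t-b\delta)(\zeta(t),h(t))\,dW(t).
\]
Let $t=b'\delta+\theta$ and $r=b\delta+\rho<t$. By \eqref{stack}, $u(t,r)$ equals $U^+_{b'b}(\theta)w$ if $\rho<\theta$ and $U^-_{b'b}(\theta)w$ if $\rho>\theta$. Here $w$ is given by \eqref{w}, and the bounded matrices $U^\pm_{b'b}$ are rational in the pieces of the data and the $\Psi_j(\theta)$. Put $U^-_{b'b'}=0$. Then
\begin{equation}\label{explicit}
u^*(t)=\bar u(t)+\sum_{b\le b'}\Big\{U^-_{b'b}(\theta)S^b(t)+\big[U^+_{b'b}(\theta)-U^-_{b'b}(\theta)\big]S^b\big(t-(b'-b)\delta\big)\Big\}.
\end{equation}
Equation \eqref{zeta} gives a formula of the same kind for $\zeta(t)$. Thus $(S^0,\dots,S^{k-1})$ satisfies a closed system of the form \eqref{controller}. On $(b'\delta,(b'+1)\delta)$, all terms with $b<b'$ are $\mathcal F_{b'\delta}$-measurable. Only $S^{b'}$ is integrated there, so $\ord(u^*)\le2nk$.

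Now let the data be piecewise analytic. Substitute the rational expressions for $\Pi=\mathcal T\Pi$ into \eqref{H}. Then $(\Psi_1,\dots,\Psi_k)$ satisfies a closed ordinary differential system that is rational over $\K$ and regular along the solution. In particular the $\Psi_j$ are analytic.

The $H_j$ are banded, and by Proposition \ref{fixed} their norms are bounded independently of $k$. Hence $\|\Psi_j-I\|<1$ for small $\delta$. The Cayley transform $\Xi_j=(\Psi_j-I)(\Psi_j+I)^{-1}$ is a Hamiltonian matrix, so it has $nj(2nj+1)$ free entries. It determines $\Psi_j$ rationally and satisfies the Riccati equation
\[
\Xi_j'=\tfrac12(I-\Xi_j)H_j(I+\Xi_j),\qquad \Xi_j(0)=0.
\]
The $2nk$ scalar pieces of $(\bar x,\bar y)$ satisfy a linear system over $\K(\Xi_1,\dots,\Xi_k)$. Altogether, these $M_k+2nk$ functions generate a differential field containing all coefficients of the controller. Distribute them among the $k$ pieces of a function $p$ with $\lceil M_k/k\rceil+2n$ components.
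\end{proof}

From now on $B=\bar B=0$ and $\xi_0=0$, and the data are piecewise analytic. Then $\zeta=0$ and $\bar u=0$, and $H_j$ has entries in $\K$. For $b=k-j$ and $0<\rho<\theta<\delta$,
\begin{equation}\label{kernel}
u(b\delta+\theta,\,b\delta+\rho)=O_j(\theta)\hat\Psi_j(\theta)w_j(\rho),\qquad w_j(\rho)=\mathsf W_j(\rho)(0,h_b(\rho)),
\end{equation}
where $O_j(x,y)$ is the first block of $\mathbf N^{-1}\mathbf C^\top x$. Put
\[
\mathcal V_j=\operatorname{span}\{w_j(\rho):0<\rho<\delta\},\qquad \mathcal K_j=\{w\in E_j:O_j\hat\Psi_jw\equiv0\}.
\]
Lemma \ref{rank} gives
\begin{equation}\label{ordbound}
\ord(u^*)\ge\dim\mathcal V_k-\dim\mathcal K_k.
\end{equation}

We first study the scalar coefficients of \eqref{scalarproblem}. Note that $H_j,D_j,\mathcal K_j$ do not depend on $R$ or $h$. Let $\mathbf x_i,\mathbf y_i$ be the coordinate vectors of $E_j=\R^{2j}$.

\begin{lemma}\label{chain}
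For the coefficients of \eqref{scalarproblem} and $2\le j\le k$, the matrix $D_j(\rho)$ is invertible for $0<\rho<\delta$. Put $v=D_j^{-1}\mathbf y_0$ and $\tilde v=D_j^{-1}\mathbf x_0$.
\begin{description}
\item[(i)] If $\bar a=0$ and $c\bar c\ne0$, then $\tilde v,v,v',\dots,v^{(2j-2)}$ form a basis at every $\rho$, and $\mathcal K_j=0$.
\item[(ii)] If $\bar a\ne0$, then $v,v',\dots,v^{(j-1)}$ are independent at every $\rho$, and $\dim\mathcal K_j\le(j+3)/2$.
\end{description}
\end{lemma}

\begin{proof}
\emph{Step 1: invertibility.} Put $L_2=|a|+|\bar a|+q+(|c|+|\bar c|)^2$ and let $4L_2\delta\le\log2$. Let $(x,y)$ be a continuous solution of the differential equations on $[r,T]$. In the maximum norm, its derivative at $t$ is bounded by $L_2$ times its largest value at $t-\delta,t,t+\delta$. Hence
\[
s:=\sup_te^{-4L_2(t-r)}|(x,y)(t)|\le|(x,y)(r)|+s/2.
\]
Thus $s\le2|(x,y)(r)|$, and $D_j(\rho)$ is injective.

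The solution associated with $v(\rho)$ starts from $(0,1)$, and its derivative is bounded by $16L_2$ up to time $r+2\delta$. The equation for $x$ then gives $x(r+\delta)=-q\delta+O(\delta^2)$, uniformly in $r$. For small $\delta$ we have, in both cases of the lemma,
\[
\kappa(\rho):=\bar a+\bar c^{\,2}x(r+\delta)\ne0 .
\]

\emph{Step 2: independence.} By \eqref{H}, the map $H_j\iota-\iota H_{j-1}$ sends a vector to its first $x$-coordinate times
\[
\beta=\bar a\,\mathbf x_0-c\bar c\,\mathbf y_0-\bar c^{\,2}\mathbf y_1 .
\]
Also $D_j'=H_jD_j+(H_j\iota-\iota H_{j-1})\Psi_{j-1}\mathsf P$. So the vectors $\mathbf d_i=D_jv^{(i)}$ satisfy
\begin{equation}\label{recursion}
\mathbf d_0=\mathbf y_0,\qquad \mathbf d_{i+1}=\mathbf d_i'-H_j\mathbf d_i-\gamma_i\beta,
\end{equation}
with scalar functions $\gamma_i$, where $\gamma_0=x(r+\delta)$.

Order the basis as $\mathbf y_0,\mathbf x_0,\mathbf y_1,\mathbf x_1,\dots$, and call the last nonzero term of a vector its leading term. Omitting indices out of range, we have
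\[
H_j\mathbf y_i=-a\mathbf y_i-q\mathbf x_i-\bar a\mathbf y_{i+1},\qquad H_j\mathbf x_i=-c\bar c\,\mathbf y_{i+1}+\text{earlier basis vectors}.
\]
In particular $\mathbf d_1$ has leading term $\kappa\mathbf y_1$.

In case (i), $H_j$ advances the leading position by exactly one. Differentiation does not advance it, and $\beta$ involves only the first three positions. By \eqref{recursion}, the vectors $\mathbf d_0,\mathbf d_1,\dots,\mathbf d_{2j-2}$ have leading positions $1,3,4,\dots,2j$. The missing position is supplied by $D_j\tilde v=\mathbf x_0$.

In case (ii), the same induction shows that $\mathbf d_i$ has leading term $\bar a^{\,i-1}\kappa\,\mathbf y_i$ for $1\le i<j$.

\emph{Step 3: $\mathcal K_j$ in case} (i). The space $\mathcal K_j$ is $H_j$-invariant. The matrix $H_j^2$ acts on both $x$ and $y$ as $a^2I+q\mathbf C\mathbf C^\top$, and $\mathbf C$ is invertible. So every eigenvalue $\lambda$ of $H_j$ is real with $\lambda^2>a^2$. An eigenvector in $\mathcal K_j$ satisfies $cx_0+\bar cx_1=0$. The $y_0$-row gives $(\lambda+a)y_0=0$, and then the $x_0$-row gives $(\lambda-a)x_0=0$. Thus $y_0=x_0=x_1=0$. The following rows give $y_1=0$, $x_2=0$, and so on. Hence $\mathcal K_j=0$.

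\emph{Step 4: $\mathcal K_j$ in case} (ii). Identify $\mathcal K_j$ with the solutions of $(x,y)'=H_j(x,y)$ for which $cx_0+\bar cx_1\equiv0$. For these $y_0'=-ay_0$, so imposing $y_0\equiv0$ costs at most one dimension. After that, $x_0'=ax_0+\bar ax_1$. Together with $cx_0+\bar cx_1\equiv0$, this shows that imposing $x_0\equiv x_1\equiv0$ costs at most one more.

Write $\partial=d/d\theta$, and put
\[
\ell=a+qc\bar c/\bar a,\qquad \omega=a^2+\bar a^2+q(c^2+\bar c^2)>0,\qquad\Delta=\partial+\ell.
\]
Eliminating $y=q^{-1}(\mathbf A^\top x-x')$ gives
\begin{equation}\label{three}
\bar a(\ell-\partial)x_{i-1}+(\omega-\partial^2)x_i+\bar a\Delta x_{i+1}=0\quad(1\le i<j),\qquad x_j=0 .
\end{equation}
If $x_0=x_1=0$, then by induction every $x_i$ is annihilated by a power of $\Delta$.

Suppose $\omega\ne\ell^2$. Applying a power of $\Delta$ to a nonzero solution would give a nonzero solution with $\Delta x=0$. For it, \eqref{three} reads $2\bar a\ell x_{i-1}+(\omega-\ell^2)x_i=0$, which forces $x=0$. So there is no nonzero solution.

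Suppose $\omega=\ell^2$. Then $\ell\ne0$, and \eqref{three} becomes
\[
x_{i-1}=-\Delta\big[\bar a^{-1}x_i+(2\ell-\Delta)^{-1}x_{i+1}\big].
\]
Downward induction gives
\[
x_{j-1-2i}=\Delta^i\phi_i(\Delta)x_{j-1},\qquad x_{j-2i}=\Delta^i\psi_i(\Delta)x_{j-1},
\]
with power series $\phi_i,\psi_i$ and $\phi_i(0)\ne0$. For $i=\lfloor(j-1)/2\rfloor$ the index $j-1-2i$ is $0$ or $1$, so $\Delta^ix_{j-1}=0$. Since $x_{j-1}$ determines the solution, at most $(j-1)/2$ dimensions remain.
\end{proof}

The next lemma recovers the stacked systems from an arbitrary linear controller.

\begin{lemma}\label{field}
Suppose that a rational system with field $\F$ solves the problem, and that $\mathcal K_j=0$ for some $j\ge2$. Then, for every $i\ge0$, the vector
\begin{equation}\label{pairs}
\big(\hat\Psi_jw_j^{(i)},\ \Psi_{j-1}\mathsf Pw_j^{(i)}\big)
\end{equation}
has entries in $\F$. If also $\mathcal V_j=E_j$, then $\Psi_{j-1}$ has entries in $\F(\Psi_j)$.
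\end{lemma}

\begin{proof}
In \eqref{controller} we have $\E S=0$. For deterministic $\varphi\in L^2$, the function $s(t)=\E[S(t)\int_0^T\varphi\,dW]$ therefore satisfies $\dot s=\sum_iF_i\,s(\cdot-\tau_i)+\sigma\varphi$. Take $\varphi$ supported in a subinterval of $(b\delta,(b+1)\delta)$ shorter than every positive delay, and compare with \eqref{ustar}. For $r<t$ in this subinterval we obtain
\[
u(t,r)=g_0(t)\Phi(t,r)\sigma(r),
\]
where $\Phi$ is the transition matrix of $F_0$. Both sides are analytic.

The $t$-derivatives of the right side at $t=r$ are $g^{[i]}\sigma$, where $g^{[0]}=g_0$ and $g^{[i+1]}=(g^{[i]})'+g^{[i]}F_0$. They have entries in $\F$. By \eqref{kernel}, those of the left side are $O^{[i]}\hat\Psi_jw_j$, where $O^{[0]}=O_j$ and $O^{[i+1]}=(O^{[i]})'+O^{[i]}H_j$.

The matrices $O^{[i]}$ have entries in $\K$. Since $\mathcal K_j=0$ and $O_j\hat\Psi_j$ is analytic, together they have full column rank. Hence $\hat\Psi_jw_j$ has entries in $\F$. The solution of \eqref{det} has no jumps, so deleting the first pair of this vector gives $\Psi_{j-1}\mathsf Pw_j$. Applying $(\partial-H_j)^i$ and $(\partial-H_{j-1})^i$ to these two vectors gives \eqref{pairs}.

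If $\mathcal V_j=E_j$, then $2nj$ of the derivatives of $w_j$ form a matrix whose determinant is not identically zero. By \eqref{pairs}, the matrix
\[
\Psi_{j-1}\mathsf P\hat\Psi_j^{-1}=\Psi_{j-1}\,\mathsf P\Psi_j(\delta)\,\Psi_j^{-1}
\]
has entries in $\F$. The constant matrix $\mathsf P\Psi_j(\delta)$ has a right inverse, which proves the last claim.
\end{proof}

\begin{lemma}\label{generic}
There are arbitrarily small piecewise analytic perturbations of $A,\bar A,Q$ in \eqref{example} for which $\operatorname{trdeg}_\K\K(\Psi_1,\dots,\Psi_k)=M_k$.
\end{lemma}

\begin{proof}
\emph{Step 1: the perturbation.} Add a separate function $a_\alpha(\theta)$ to each entry of each piece of $A,\bar A,Q$, keeping $Q$ symmetric. We choose these functions so that all derivatives $a_\alpha^{(\nu)}$, $\nu\ge0$, are algebraically independent over $\R(\theta)$.

Such choices are dense in the Banach space of tuples of bounded holomorphic functions on a disc about $0$ containing $[0,\delta]$ that are real on the real axis. Indeed, take a finite list of distinct monomials in $\theta$ and the $a_\alpha^{(\nu)}$. Hermite interpolation prescribes finite jets freely at distinct points. So the determinant of the values of these monomials at suitable points is a nonzero continuous polynomial on the Banach space. It is nonzero on a dense open set. There are countably many lists, and Baire's theorem applies.

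\emph{Step 2: the Lie algebra.} Write $(H_1,\dots,H_k)=H^0+\sum_\alpha a_\alpha H^\alpha$. Let $\mathfrak g$ be the Lie algebra generated by the constant tuples $H^0,H^\alpha$. We claim that
\begin{equation}\label{lie}
\mathfrak g=\bigoplus_{j=1}^k\mathfrak{sp}(2nj,\R).
\end{equation}
The $j$th projection of $\mathfrak g$ contains the Cartan subalgebra given by diagonal $\mathbf A$. It therefore contains every root component of each of its elements. The diagonal entries of $\mathbf Q$ and of $\mathbf C\mathbf C^\top$ supply all the long roots $\pm2e_l$. The entries $(l+1,l)$ of $\mathbf A$ supply one of $\pm(e_l-e_{l+1})$ for each $l<nj$, and two brackets with long root vectors supply the other. So all simple roots and their negatives occur, and the projection is onto. The summands in \eqref{lie} are simple and have distinct dimensions, so Goursat's lemma proves the claim.

\emph{Step 3: there are no further relations.} Let $\mathbf G=\prod_j\mathrm{Sp}(2nj,\R)$ and $\Psi=(\Psi_1,\dots,\Psi_k)$. Let $V$ be the space of restrictions to $\mathbf G$ of real polynomials of degree at most a given bound. The right-invariant vector fields $X_0,X_\alpha$ defined by $H^0,H^\alpha$ preserve $V$. The space
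\[
\mathcal I=\{f\in\K\otimes V:f(\Psi)=0\}
\]
is stable under $\partial+X_0+\sum a_\alpha X_\alpha$, where $\partial$ differentiates the coefficients.

Take the reduced echelon basis of $\mathcal I$ relative to a real basis of $V$. By stability, the derivative of each of its coefficients is a real polynomial in these coefficients and the $a_\alpha$. Suppose that some coefficient depends on a variable $a_\alpha^{(\nu)}$, and take $\nu\ge0$ maximal over all coefficients and all $\alpha$. Its derivative depends on $a_\alpha^{(\nu+1)}$, while that polynomial does not. This is a contradiction.

Thus $\mathcal I$ is spanned by a subspace $\mathcal I_0$ of $\R(\theta)\otimes V$. Comparing the coefficients of $1$ and of the $a_\alpha$ shows that $\mathcal I_0$ is stable under $\partial+X_0$ and under every $X_\alpha$. Since $\partial$ commutes with these vector fields, $\mathcal I_0$ is stable under $[\mathfrak g,\mathfrak g]=\mathfrak g$.

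Let $f\in\mathcal I_0$, and let $\theta$ be different from its poles. By \eqref{lie}, all derivatives of $f(\theta,\cdot)$ on $\mathbf G$ vanish at $\Psi(\theta)$. Since $\mathbf G$ is connected, $f=0$. So evaluation at $\Psi$ is injective on $\K\otimes\R[\mathbf G]$, and the transcendence degree is $\dim\mathbf G=M_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
(i) The problem splits into $n$ scalar problems with $a=\bar a=0$ and $c=\bar c=q=1$. Lemma \ref{chain}(i) gives $\mathcal K_j=0$ for $2\le j\le k$.

The boundary condition at $r=b\delta+\rho$ is $x(r)=-r\,y(r)$. So the $l$th scalar problem, $0\le l<n$, contributes to $w_j$ the vector
\[
\gamma(\rho)\,r^{2l}\big(v(\rho)-r\,\tilde v(\rho)\big).
\]
Here $\gamma$ is independent of $l$, and it is nonzero because it normalizes $y(T)$ to $1$ for $l=0$. A functional $(\varphi_0,\dots,\varphi_{n-1})$ annihilating $\mathcal V_j$ therefore satisfies
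\[
\sum_l\big(r^{2l}\varphi_l(v)-r^{2l+1}\varphi_l(\tilde v)\big)\equiv0 .
\]
The matrices $H_j,H_{j-1}$ are diagonalizable over $\R$, as their squares are positive definite. Hence the entries of $v,\tilde v$ lie in the field generated by the real exponentials $e^{\lambda\rho}$, over which $r$ is transcendental. Thus $\varphi_l(v)\equiv\varphi_l(\tilde v)\equiv0$, and Lemma \ref{chain}(i) gives $\varphi_l=0$. We have proved
\begin{equation}\label{full}
\mathcal V_j=E_j,\qquad\mathcal K_j=0\qquad(2\le j\le k).
\end{equation}
Now \eqref{ordbound} and Theorem \ref{upper} give $\ord(u^*)=2nk$.

(ii) Property \eqref{full} is witnessed by finitely many nonzero determinants, formed from values of $w_j$ and $O_j\hat\Psi_j$. These values depend continuously on the coefficients in the uniform norm. So \eqref{full}, and with it the order, persists under a sufficiently small perturbation from Lemma \ref{generic}.

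Let a rational system of size $m$ solve the perturbed problem. By Lemma \ref{field}, applied for $j=k,k-1,\dots,2$, the field $\F(\Psi_k)$ contains the entries of every $\Psi_j$. Since $\Psi_k$ is symplectic, \eqref{trdeg} and Lemma \ref{generic} yield
\[
M_k\le\operatorname{trdeg}_\K\F(\Psi_k)\le mk+nk(2nk+1).
\]
This is $mk\ge M_{k-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
(i) If $\bar a=\bar c=0$, then $u(t,r)=cx(t,r)$, and $(x,y)$ solves a constant $2\times2$ system on $[r,T]$. If $\bar a=c=0$, then $u(t,r)=\bar cx(t+\delta,r)$, and $(x,y)$ solves one constant $2\times2$ system on $[r,r+\delta]$ and another on $[r+\delta,T]$. Put $T'=T$ in the first case and $T'=T-\delta$ in the second. In both cases
\[
u(t,r)=o\,e^{(t-r)H}z_0\,\gamma(r)\qquad(r<t<T'),
\]
and $u(t,r)=0$ for $t>T'$. Here $o,z_0,H$ are constant, and $H$ has eigenvalues $\pm\lambda$ with $\lambda^2=a^2+q(c^2+\bar c^2)>0$. The factor $\gamma(r)$ normalizes $y(T)$ to $1$, so it is bounded and rational in $e^{\lambda r}$. A two-dimensional controller and the function $p(t)=e^{\lambda t}$ therefore suffice.

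(ii) Since $R=0$, the vector $w_j(\rho)$ is a nonzero multiple of $v(\rho)$. Thus $\mathcal V_j$ contains all derivatives of $v$. Lemma \ref{chain} and \eqref{ordbound} give both bounds.

(iii) Now $\K=\R(\theta)$ and $H_j(x,y)=(-y,-\mathbf C\mathbf C^\top x)$. The matrix $\mathbf C\mathbf C^\top$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $1$. The eigenvalues and eigenvectors of $H_j$ are
\[
\lambda=\pm2\cos\frac{\pi l}{2j+1},\qquad \mathbf e_\lambda=(f,-\lambda f),\qquad f_i=\sin\frac{(2i+1)\pi l}{2j+1}\qquad(1\le l\le j).
\]
Let $\Lambda$ be the additive group generated by these eigenvalues for $j\le k$. The exponentials $e^{\lambda\theta}$, with $\lambda$ in a $\mathbb Z$-basis of $\Lambda$, generate a differential field containing all coefficients of the controller \eqref{explicit}. Hence $\size(u^*)\le\lceil\operatorname{rank}\Lambda/k\rceil$.

Conversely, let a rational system of size $m$ solve the problem. Fix $j\ge2$ and an eigenvalue $\lambda$ of $H_j$. We claim that $e^{2\lambda\theta}\in\F$. Let $\mathbb M$ be the field of quotients of analytic functions on $(0,\delta)$. The $\mathbb M$-span of the vectors \eqref{pairs} is
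\[
\mathcal G=\big\{(e^{(\theta-\delta)H_j}w,\ e^{\theta H_{j-1}}\mathsf Pw):w\in\mathbb M\otimes\mathcal V_j\big\}.
\]
By Lemma \ref{field} it has a basis over $\F$. So any element of $\mathcal G$ that is uniquely determined by linear equations with real coefficients has entries in $\F$. By Lemma \ref{chain}(i), $\mathcal V_j$ has codimension at most one.

Suppose first that neither $\mathbf e_\lambda$ nor $\mathbf e_{-\lambda}$ lies in $\mathcal V_j$. Then $\mathbf e_\lambda+s\,\mathbf e_{-\lambda}\in\mathcal V_j$ for exactly one real $s$, and $s\neq0$. Exactly one element of $\mathcal G$ has first component of the form $\mathbf e_\lambda+\phi\,\mathbf e_{-\lambda}$, namely the one with $\phi=se^{-2\lambda(\theta-\delta)}$. This proves the claim in this case.

Otherwise we may assume $\mathbf e_\lambda\in\mathcal V_j$. The unique element of $\mathcal G$ with first component $\mathbf e_\lambda$ has second component $e^{-\lambda(\theta-\delta)}e^{\theta H_{j-1}}\mathsf P\mathbf e_\lambda$. Let $f^\flat$ be $f$ without its last entry. Since $f^\flat\ne0$, there is an eigenvector $(\tilde f,-\tilde\lambda\tilde f)$ of $H_{j-1}$ with $\langle\tilde f,f^\flat\rangle\ne0$. Also $\tilde\lambda\ne\pm\lambda$, because $2j-1$ and $2j+1$ are coprime. Applying the functionals $(x,y)\mapsto\langle\tilde f,x\mp y/\tilde\lambda\rangle$ to the second component gives
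\[
e^{\lambda\delta}\,(1\pm\lambda/\tilde\lambda)\,\langle\tilde f,f^\flat\rangle\,e^{(\pm\tilde\lambda-\lambda)\theta}\in\F .
\]
Multiplying these two elements proves the claim.

Exponentials with $\mathbb Q$-independent exponents are algebraically independent over $\R(\theta)$. The eigenvalues $\pm1$ of $H_1$ lie in the span of those of $H_2$. Therefore \eqref{trdeg} gives $mk\ge\operatorname{rank}\Lambda$.

It remains to compute this rank. The eigenvalues of $H_j$ span over $\mathbb Q$ the maximal real subfield of the $(2j+1)$th cyclotomic field. Embed all these fields in one cyclotomic field. By the normal basis theorem, its complexification contains every character of its Galois group exactly once. The $j$th subfield contributes the even characters whose conductor divides $2j+1$. The dimension of the sum of the subfields is therefore $\chi_k$.

Finally, let $\mu$ be the M\"obius function. The number of primitive characters modulo $\nu$ is the Dirichlet convolution $\varphi^*(\nu)=(\mathrm{id}*\mu*\mu)(\nu)$. For odd $\nu$, exactly $(\varphi^*(\nu)+\mu(\nu))/2$ of them are even. Both formulas follow by M\"obius inversion over the conductor. Since $\sum_{l\text{ odd}}\mu(l)l^{-2}=8/\pi^2$,
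\[
\chi_k=\frac12\sum_{\substack{l\le2k+1\\ l\text{ odd}}}(\mu*\mu)(l)\Big[\frac{(2k+1)^2}{4l^2}+O\Big(\frac kl\Big)\Big]+O(k)
=\frac{32}{\pi^4}k^2+O(k\log^2k).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

Under (A1)--(A3), finitely many Riccati-type equations with point shifts yield a causal optimal controller without \eqref{MSid}. Their number cannot be bounded in terms of $n$ alone. It grows quadratically in $T/\delta$ in the worst case, and it already grows linearly for a scalar problem whose coefficients are all $0$ or $1$. Since the lower bounds are attained with zero history and Gaussian terminal values, they also apply to every larger class of data.

The bounds concern exact optimality and do not exclude small approximate controllers. The equivalence between \eqref{MSid} and bounded order is proved only for the class \eqref{scalarproblem}. We have not determined whether constant coefficients with $B\ne0$ can force quadratic size.

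\end{document}
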